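\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\View}{\mathtt{View}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Filt}{\mathrm{Filt}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lr}{\leftrightarrow}

\title{Concurrent Composition without Privacy-Loss Parameters:\\
A Filter That Admits Every Sufficiently Private Analyst}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
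\maketitle

\begin{abstract}
A privacy filter enforces a global budget on an analyst who adaptively launches and interleaves mechanisms. We ask whether a filter can be \emph{complete}. Given no privacy-loss parameters and no knowledge of the analyst's strategy, can it leave undisturbed every analyst whose unfiltered interaction would have been differentially private?

We show that it can, at a cost in the parameters. Consider datasets of $n$ records, let $\eps\le1$, and let $r=\Theta(\log(1/\delta)/\eps)$. Our filter is $(\eps,\delta)$-DP whatever interactive mechanisms are submitted to it. If the unfiltered interaction of a $T$-query analyst is $(\eps_0,\delta_0)$-DP, where $\eps_0=\Theta(r^{-2}\sqrt{\eps/\log n})$ and $\delta_0=n^{-\Theta(r)}$, then the filter changes that analyst's view by at most $(T+1)\delta$ in total variation. These bounds do not depend on the record universe or the answer lengths. For large universes, large $n$ and small $\delta$, we show that every complete filter needs $\eps_0=O(r^{-1}\sqrt{\eps/\log n})$, and needs $\delta_0=n^{-\Omega(r)}$ unless $\eps_0<n^{-1/4}$.

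As applications, we obtain a concurrent filter for data-dependent privacy-loss parameters, and a conversion of interactive mechanisms from item-level to user-level privacy that preserves their behavior on i.i.d.\ data. The filter needs the output probabilities of the mechanisms and takes time $n^{O(r)}$, so these are feasibility results.
\end{abstract}

\section{Introduction}

\subsection{Differential Privacy}

A dataset is a tuple $x\in\cU^n$ with $n\ge2$. Two datasets are \emph{neighbors} if they differ in one coordinate. We single out one record $\bot\in\cU$, called \emph{blank}; any default record will do. For $S\subseteq[n]$, the dataset $x_{-S}$ is $x$ with the coordinates in $S$ blanked.

For distributions $P,Q$, put
\[
H_\eps(P\|Q)=\sup_E\big(P(E)-e^\eps Q(E)\big),\qquad
\Delta_\eps(P,Q)=H_\eps(P\|Q)+H_\eps(Q\|P).
\]
We write $P\approx_{\eps,\delta}Q$ if both summands are at most $\delta$, and we write $\TV$ for total variation distance.

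An \emph{interactive mechanism} $\cM$ holds a dataset and answers queries one at a time, possibly using secret state. The \emph{view} $\View(\cA\lr\cM(x))$ of an analyst $\cA$ consists of its coins and the answers it receives. Throughout, each query determines the finite length of its answer, and each analyst has some finite bound on its number of queries. The mechanism need not know that bound.

\begin{definition}[Interactive differential privacy \cite{DR14,VW21}]
$\cM$ is \emph{$(\eps,\delta)$-DP} if $\View(\cA\lr\cM(x))\approx_{\eps,\delta}\View(\cA\lr\cM(x'))$ for all analysts $\cA$ and all neighbors $x,x'$.
\end{definition}

\subsection{Concurrent Composition and Filters}

In \emph{concurrent composition}, the analyst interleaves queries to several interactive mechanisms. For the standard privacy measures, the noninteractive composition theorems remain valid in this setting \cite{VW21,Lyu22,VZ23}.

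A \emph{privacy filter} \cite{RRUV16} also lets the privacy-loss parameters be chosen adaptively. Each mechanism arrives with verified parameters, and a continuation rule decides from them whether it may run. Haney et al.\ \cite{HST23} proved that valid continuation rules remain valid for concurrent interactive mechanisms under $(\eps,\delta)$-DP and $f$-DP, as do the additive rules for R\'enyi DP and zCDP. Henzinger, Safavi and Vadhan \cite{HSV} extended this to continual mechanisms. Sharper continuation rules appear in \cite{WRRW23,RHL26}.

Continuation rules nevertheless reject many private interactions. An analyst who applies $\eps_0$-randomized response to each record in turn has an $\eps_0$-DP view. A continuation rule must treat these $n$ queries as though they all concerned the same record. Particular savings can be recovered by parallel composition \cite{HSV}, individual filters \cite{FZ21}, target charging \cite{CL23}, or filters that inspect the realized transcript \cite{TVC26a,TVC26b}. Each has its own interface and its own proof, and none is guaranteed to recognize a private interaction that it was not designed for.

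\subsection{Complete Filters}

We ask for one filter that recognizes all private interactions. Let $\Con$ be the \emph{unfiltered compositor}. A query to $\Con$ either launches an arbitrary interactive mechanism on the dataset and returns its first answer, or is forwarded to a mechanism launched earlier. Nothing is declared and nothing is checked.

\begin{definition}[Private analyst]
An analyst $\cA$ is \emph{$(\eps_0,\delta_0)$-private} if $\View(\cA\lr\Con(x))\approx_{\eps_0,\delta_0}\View(\cA\lr\Con(x'))$ for all neighbors $x,x'$.
\end{definition}

\begin{definition}[Complete filter]
A \emph{filter} is any interactive mechanism $F$ that accepts the same queries as $\Con$. It may also answer \texttt{halt}. It is \emph{$(\eps_0,\delta_0)$-complete for $T$ queries} if
\[
\TV\big(\View(\cA\lr F(x)),\View(\cA\lr\Con(x))\big)\le 1/10
\]
for every dataset $x$ and every $(\eps_0,\delta_0)$-private analyst $\cA$ making at most $T$ queries.
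\end{definition}

A filter that is both DP and complete protects the data against all analysts, and is almost invisible to those who did not need restraining. Secure multi-execution \cite{DP10} gives the analogous pair of guarantees for noninterference.

For pure DP on a finite universe, such a filter is easy to build. It halts on a query if some answer would push the likelihood ratio of some pair of neighbors above $e^\eps$. Approximate DP is harder, because the exceptional event of probability $\delta_0$ depends on the pair. Every transcript of a private analyst may be exceptional for some pair, and the filter cannot tell whether that pair was hit by chance or by design.

In fact, no filter that only accepts or halts can be complete. Call a filter \emph{faithful} if, until it halts, it gives only answers that are possible under $\Con(x)$. This covers all continuation rules and the filters of \cite{TVC26a,TVC26b}.

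\begin{proposition}\label{prop:faithful}
Let $\delta<9/10$, $\delta_0>0$ and $|\cU|\ge1+2/\delta_0$. No faithful $(\eps,\delta)$-DP filter is $(0,\delta_0)$-complete, even for one query.
\end{proposition}

The closest positive results concern noninteractive algorithms. Borgs et al.\ \cite{BCSZ18} extend a pure DP algorithm from a subset of datasets to all datasets. Kohli and Laskowski \cite{KL23} and Linder et al.\ \cite{LRSS25} privately evaluate untrusted functions by examining large sub-datasets. Ghazi et al.\ \cite{GKK23} do so for a randomized algorithm whose output distribution is stable under deletions. These methods need the whole function or output distribution in advance. In our setting that distribution depends on a strategy that the filter never sees. Applying them one query at a time brings back the cost of composition.

\subsection{Our Results on Complete Filters}

For $\eps\in(0,1]$ and $\delta\in(0,1/2]$, define
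\begin{equation}\label{eq:params}
\begin{gathered}
h=\Big\lceil\frac{32}{\eps}\ln\frac8\delta\Big\rceil,\qquad r=2h+1,\qquad
\tau=\frac{\eps}{300\sqrt{r\ln(n+1)\ln(2/\delta)}},\\
\eps_*=\frac\tau r,\qquad \delta_*=\frac{\eps_*\,\delta}{6(n+1)^r}.
\end{gathered}
\end{equation}
Thus $r=\Theta(\log(1/\delta)/\eps)$, $\eps_*=\Theta(r^{-2}\sqrt{\eps/\log n})$ and $\delta_*=n^{-\Theta(r)}$.

\begin{theorem}[A complete filter]\label{thm:main}
For every universe $\cU$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\eps,\delta)$-DP filter $F$ with the following property. For every $T$, every $(\eps_*,\delta_*)$-private analyst $\cA$ making at most $T$ queries, and every dataset $x$,
\[
\TV\big(\View(\cA\lr F(x)),\View(\cA\lr\Con(x))\big)\le(T+1)\delta .
\]
\end{theorem}

For constant $\eps$ and $\delta=1/\mathrm{poly}(n)$, both $1/\eps_*$ and $\log(1/\delta_*)$ are polylogarithmic in $n$. Any argument that proves an interaction $(\eps_*,\delta_*)$-DP therefore gets it through the filter, and the filter is never shown the argument.

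Theorem~\ref{thm:main} follows from a stronger statement, in which the interaction only has to be private near the actual dataset.

\begin{theorem}[Local form]\label{thm:local}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. For every interactive mechanism $\cC$, private or not, there is an $(\eps,\delta)$-DP interactive mechanism $\Filt[\cC]$ with the following property. Let $\cA$ make at most $T\ge1$ queries, and let $P_v$ be the law of $\View(\cA\lr\cC(v))$. Then for every dataset $x$,
\[
\TV\big(\View(\cA\lr\Filt[\cC](x)),P_x\big)\le T\delta+\frac2\tau\sum_{|S|\le r}\Delta_\tau(P_x,P_{x_{-S}}).
\]
\end{theorem}

Some loss in both parameters is unavoidable, even for filters that are computationally unbounded and can read the mechanisms.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $C,n_0$ such that the following holds. Let $n\ge n_0$, $\eps\in(0,1]$ and $0<\delta\le10^{-4}\eps^2$, and suppose that $j=\lfloor\ln(1/\delta)/(4\eps)\rfloor$ is at most $n^{1/10}$. Let $F$ be an $(\eps,\delta)$-DP filter that is $(\eps_0,\delta_0)$-complete for $T\ge j\log_2n$ queries.
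\begin{enumerate}
\item If $|\cU|\ge n^j$ and $\eps_0\ge n^{-1/4}$, then $\delta_0<n^{-j/3}$.
\item If $\delta_0>0$ and $|\cU|\ge1+(j+1)/\delta_0$, then $\eps_0\le(C/j)\sqrt{\eps/\ln n}$.
\end{enumerate}
\end{theorem}

Here $j=\Theta(r)$, and the filter of Theorem~\ref{thm:main} is complete whenever $(T+1)\delta\le1/10$. Where both theorems apply, $\delta_*$ is therefore optimal up to the constant in the exponent, and $\eps_*$ is optimal up to a factor $O(r)$. We do not close this last gap. Part 2 shows that the ratio $\eps/\eps_0$ must grow with both $n$ and $1/\eps$, which is not so for pure DP.

Section~\ref{sec:apps} gives two applications of Theorem~\ref{thm:local}. The first lets the zCDP parameters in the concurrent filter of \cite{HST23} depend on the private dataset. The second carries the $\sqrt m$ saving of \cite{GKK23}, for users who hold $m$ i.i.d.\ items each, from noninteractive algorithms to interactive mechanisms.

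\subsection{Proof Strategy}

The filter tracks the likelihood of the transcript under each dataset $x_{-S}$ with $|S|\le r$. A small set $S$ is \emph{live} if the transcript has said almost nothing about further deletions from $x_{-S}$. While the empty set is live, the filter answers from $x$. After that it answers from the live sub-datasets, and a sparse vector test halts it when they are about to run out.

Two live sets for neighboring datasets can be compared through their union. This device is due to Kohli and Laskowski \cite{KL23}, and it is applied to output distributions in \cite{GKK23}. The test is a form of propose-test-release \cite{DL09}, run online as in \cite{JSW24}. Interaction creates two further difficulties.

First, a single answer can change the likelihoods by an unbounded factor. We therefore generate each answer bit as the majority of many very noisy symbols. Each symbol changes each likelihood ratio by a factor of at most $e^\tau$, so a set can be dropped as soon as it misbehaves.

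Second, the analyst can kill the live sets one after another. There are $n^{\Theta(r)}$ of them, and every switch from one to another may leak. We sample each symbol from the Bayesian mixture of \emph{all} live sets, in the manner of the halving and aggregating algorithms of online learning \cite{CL06}. The probabilities of successive symbols then telescope. A whole stretch in which fewer than half of the live sets die costs only $O(\tau)$, however long it is. There are $O(r\log n)$ such stretches, and advanced composition over them gives the result.

The lower bounds use group privacy, as packing arguments do \cite{HT10}. We place many datasets near a single dataset $w$. Each of them has a private analyst, and the filter cannot tell in time which of these analysts it faces.

\section{Preliminaries}

Postprocessing does not increase $H_\eps$. A view includes the analyst's coins, so $H_\eps$ and $\TV$ between two views equal their averages over fixed values of the coins. It therefore suffices to prove Theorem~\ref{thm:local} for deterministic analysts. We also use three standard facts.

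\begin{lemma}[Group privacy]\label{lem:group}
Suppose that $P_x\approx_{\eps,\delta}P_{x'}$ for all neighbors $x,x'$. If $u$ and $w$ differ in at most $k$ coordinates, then $P_u\approx_{k\eps,\delta'}P_w$, where $\delta'=\delta\sum_{i<k}e^{i\eps}\le\delta e^{k\eps}\min\{k,1/\eps\}$.
\end{lemma}

\begin{lemma}[Advanced composition \cite{DRV10}]\label{lem:advanced}
Let $P,Q$ be two laws of a sequence of $J$ discrete random variables, and let $\gamma\le1$. Suppose that, after every prefix, the two conditional probabilities of every next value are within a factor $e^\gamma$. Then for every $\delta'\in(0,1)$ we have $P\approx_{\eps',\delta'}Q$ with $\eps'=2J\gamma^2+\gamma\sqrt{2J\ln(1/\delta')}$.
\end{lemma}

\begin{lemma}[AboveThreshold {\cite[Theorem 3.23]{DR14}}]\label{lem:svt}
Let $\xi\sim\mathrm{Lap}(4/\eps)$ and $\nu_1,\nu_2,\ldots\sim\mathrm{Lap}(8/\eps)$ be independent. For a finite real sequence $(d_t)$ and a threshold $c$, let $I$ be the first $t$ with $d_t+\nu_t\ge c+\xi$, or $\infty$ if there is none. Changing each $d_t$ by at most $1$ changes the probability of each value of $I$ by a factor of at most $e^{\eps/2}$.
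\end{lemma}

By the choice of $h$ in \eqref{eq:params}, these variables satisfy
\begin{equation}\label{eq:tail}
\Pr[\nu_t-\xi\ge h/2]=\Pr[\nu_t-\xi\le-h/2]\le\tfrac12e^{-\eps h/32}+\tfrac12e^{-\eps h/16}\le\delta/8 .
\end{equation}

\section{Complete Filter for $(\eps,\delta)$-DP}\label{sec:filter}

Fix an interactive mechanism $\cC$ and the parameters \eqref{eq:params}. Note that $\tau\le1/300$.

\subsection{Noisy Executions}

A \emph{history} lists the queries and answer bits so far, with the last answer possibly unfinished. For a dataset $v$, let $p_v$ be the conditional probability, given the history, that the next answer bit of $\cC(v)$ is $1$. Put $p_v=1/2$ if the history is impossible under $v$. This number averages over the secret state of $\cC$, and it does not depend on the analyst's strategy.

A \emph{noisy copy} of a bit equals that bit with probability $e^\tau/(1+e^\tau)$. Let $\zeta=\tau\delta/(20(n+1)^r)$. For $i\ge1$, let $k_i$ be the least odd number such that the majority of $k_i$ independent noisy copies is wrong with probability at most $\zeta/(2i^2)$.

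\begin{definition}[Noisy execution]
The \emph{noisy execution} of $\cC$ on $v$ produces the $i$th answer bit of the interaction as follows. It draws a hidden bit that is $1$ with probability $p_v$. It emits $k_i$ noisy copies of this bit, called \emph{symbols}. It then appends their majority to the history.

For a string of symbols, $L_s(v)$ denotes the probability that the noisy execution on $v$, given the same queries, emits the first $s$ of them. In particular $L_0(v)=1$.
\end{definition}

Given the earlier symbols, each value of the next symbol has probability between $1/(1+e^\tau)$ and $e^\tau/(1+e^\tau)$. Hence $L_s(v)>0$, and for \emph{any} datasets $v,v'$,
\begin{equation}\label{eq:step}
\Big|\ln\frac{L_{s+1}(v)}{L_{s+1}(v')}-\ln\frac{L_s(v)}{L_s(v')}\Big|\le\tau .
\end{equation}

\begin{lemma}\label{lem:noisy}
Fix a deterministic analyst. Let $P_v$ be the law of its answers from $\cC(v)$, and let $\tilde P_v$ be the law of the symbols in the noisy execution on $v$. The answers decoded from $\tilde P_v$ are within total variation $\zeta$ of $P_v$. Moreover, $\Delta_\tau(\tilde P_v,\tilde P_{v'})\le\Delta_\tau(P_v,P_{v'})+5\zeta$ for all $v,v'$.
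\end{lemma}

\begin{proof}
Draw answers from $P_v$ and replace the $i$th bit by $k_i$ noisy copies. Call the resulting law $P^\circ_v$. This process can be coupled with the noisy execution until the first wrong majority, which occurs with probability at most $\sum_i\zeta/(2i^2)\le\zeta$. This proves the first claim and gives $\TV(\tilde P_v,P_v^\circ)\le\zeta$. The map $P_v\mapsto P_v^\circ$ is a postprocessing, so
\[
\Delta_\tau(\tilde P_v,\tilde P_{v'})\le\Delta_\tau(P^\circ_v,P^\circ_{v'})+2(1+e^\tau)\zeta\le\Delta_\tau(P_v,P_{v'})+5\zeta.\qedhere
\]
\end{proof}

\subsection{The Filter}

From now on, time counts symbols.

\begin{definition}[Live sets]
Fix a symbol string. A set $S\subseteq[n]$ with $|S|\le h$ is \emph{live for $x$ at time $s$} if
\[
L_{s'}(x_{-S'})\le e^{4\tau}L_{s'}(x_{-S''})
\]
for all $s'\le s$ and all $S',S''\supseteq S$ of size at most $r$. Let $d_s(x)$ be the least size of a live set, or $h+1$ if there is none. The \emph{pool} $\cE_s(x)$ is $\{\emptyset\}$ if $\emptyset$ is live, and otherwise it is the family of all live sets.
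\end{definition}

A set that stops being live never becomes live again, so $d_s(x)$ is nondecreasing in $s$.

\begin{definition}[The mechanism {$\Filt[\cC]$}]
On dataset $x$, draw $\xi\sim\mathrm{Lap}(4/\eps)$ once. Handle the $t$th query as follows.
\begin{enumerate}
\item Generate the symbols of the answer one at a time, decoding each block by majority as in the noisy execution. Given the first $s$ symbols, choose the next one with probability
\begin{equation}\label{eq:mixture}
\frac{\sum_{S\in\cE_s(x)}L_{s+1}(x_{-S})}{\sum_{S\in\cE_s(x)}L_s(x_{-S})},
\end{equation}
where $L_{s+1}$ is evaluated with the candidate symbol appended. If the pool is empty, use a fair coin.
\item When the answer is finished, at time $s$, draw $\nu_t\sim\mathrm{Lap}(8/\eps)$. If $d_s(x)+\nu_t\ge h/2+\xi$, the test \emph{fires}: answer \texttt{halt} to this and all later queries. Otherwise return the decoded answer.
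\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:live}
Let $x,x'$ be neighbors, and fix a symbol string and a time $s$.
\begin{enumerate}
\item $|d_s(x)-d_s(x')|\le1$.
\item Let $y,y'\in\{x,x'\}$, possibly equal. Suppose that at time $s$ the set $S$ is live for $y$ and the set $S'$ is live for $y'$. Then $L_s(y_{-S})$ and $L_s(y'_{-S'})$ are within a factor $e^{9\tau}$. So are $L_{s+1}(y_{-S})$ and $L_{s+1}(y'_{-S'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z$ be the coordinate where $x$ and $x'$ differ. Then $x_{-W}=x'_{-W}$ whenever $z\in W$.

If $S$ is live for $x$ and $|S|<h$, then $S\cup\{z\}$ is live for $x'$. So $d_s(x')\le d_s(x)+1$ when $d_s(x)<h$, and the same inequality is trivial when $d_s(x)\ge h$. Part 1 follows by symmetry.

For part 2, let $W=S\cup S'\cup\{z\}$, which has size at most $r$. Both $L_s(y_{-S})$ and $L_s(y'_{-S'})$ are within a factor $e^{4\tau}$ of $L_s(x_{-W})$, so they are within $e^{8\tau}$ of each other. Now apply \eqref{eq:step}.
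\end{proof}

\subsection{Privacy}

Fix neighbors $x,x'$ and a deterministic analyst. We may generate the view in two stages. First run the interaction to its end as if no test fired, obtaining a symbol string $\omega$. Then use the Laplace variables, which are independent of $\omega$, to find the first round $I$ whose test fires. The view is a fixed function of $(\omega,I)$.

Let $\sigma$ be the first time $s$ at which $\cE_s(x)$ or $\cE_s(x')$ is empty, with $\sigma=\infty$ if there is none. For $y\in\{x,x'\}$, the \emph{modified execution} on $y$ is the same as the real one, except that all symbols after the $\sigma$th are fair coins. Let $Q_y$ be the law of $\omega$ in the modified execution.

\begin{lemma}\label{lem:epochs}
$Q_x\approx_{\eps/2,\delta/2}Q_{x'}$.
\end{lemma}

\begin{proof}
\emph{Epochs.} For $s<\sigma$, put $\Psi_s(y)=1+h\log_2(n+1)$ if $\emptyset$ is live for $y$, and $\Psi_s(y)=\log_2|\cE_s(y)|$ otherwise. There are at most $(n+1)^h$ sets of size at most $h$. So $\Psi_s(y)$ is nonnegative and nonincreasing, and it drops by at least $1$ when $\emptyset$ stops being live.

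The first epoch starts at time $0$. An epoch that starts at time $a$ ends at the first $b>a$ such that $\Psi_b(y)\le\Psi_a(y)-1$ for some $y\in\{x,x'\}$, or $b=\sigma$, or $\omega$ ends. In the last two cases it is the final epoch. Otherwise the next epoch starts at $b$. These boundaries are stopping times, and they are the same functions of $\omega$ in both executions.

Every epoch but the last lowers $\Psi(x)+\Psi(x')$ by at least $1$. The number of epochs is therefore at most $3+2h\log_2(n+1)$, and hence at most $J=\lfloor2r\ln(n+1)\rfloor$.

\emph{The loss in one epoch.} Consider an epoch from $a$ to $b$. Fix $y$, write $\cE_s=\cE_s(y)$, and let $m_s(\cE)$ be the average of $L_s(y_{-S})$ over $S\in\cE$. By \eqref{eq:mixture}, the conditional probability of the epoch's symbols under $Q_y$ is
\begin{equation}\label{eq:telescope}
\prod_{s=a}^{b-1}\frac{m_{s+1}(\cE_s)}{m_s(\cE_s)}
=\frac{m_b(\cE_{b-1})}{m_a(\cE_a)}\cdot\prod_{s=a+1}^{b-1}\frac{m_s(\cE_{s-1})}{m_s(\cE_s)} .
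\end{equation}

If $\emptyset$ is live for $y$ at time $a$, then it is still live at time $b-1$, and the last product equals $1$. Otherwise $\cE_a\supseteq\dots\supseteq\cE_{b-1}$ and $|\cE_{b-1}|>|\cE_a|/2$. Let $\alpha_s=1-|\cE_s|/|\cE_{s-1}|$ be the fraction of the pool lost at time $s$. Since $\alpha_s\le\ln(|\cE_{s-1}|/|\cE_s|)$, we have $\sum_{a<s<b}\alpha_s\le\ln2$.

By Lemma~\ref{lem:live}, the values $L_s(y_{-S})$ for $S\in\cE_{s-1}$ are within a factor $e^{9\tau}$ of one another. Splitting the average over $\cE_{s-1}$ into surviving and lost sets gives
\[
e^{-9\tau\alpha_s}\le1-\alpha_s+\alpha_se^{-9\tau}\le\frac{m_s(\cE_{s-1})}{m_s(\cE_s)}\le1+\alpha_s(e^{9\tau}-1).
\]
So the logarithm of the last product in \eqref{eq:telescope} has absolute value at most $(e^{9\tau}-1)\ln2\le9\tau$.

Now compare \eqref{eq:telescope} for $y=x$ and $y=x'$. By Lemma~\ref{lem:live}, the two values of $m_b(\cE_{b-1})$ are within a factor $e^{9\tau}$, and so are the two values of $m_a(\cE_a)$. The two conditional probabilities of the epoch are thus within a factor $e^\gamma$, where $\gamma=36\tau$.

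\emph{Composition.} Regard the symbols of each epoch as one random variable, and pad with empty epochs to make $J$ variables. The fair coins after time $\sigma$ are a common postprocessing. Apply Lemma~\ref{lem:advanced} with $\delta'=\delta/2$. By \eqref{eq:params},
\[
2J\gamma^2+\gamma\sqrt{2J\ln(2/\delta)}\le0.05\,\eps+0.24\,\eps\le\eps/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}, privacy]
For each fixed $\omega$, Lemmas~\ref{lem:live} and~\ref{lem:svt} show that the laws of $I$ under $x$ and $x'$ are within a factor $e^{\eps/2}$. Together with Lemma~\ref{lem:epochs}, this shows that the two modified views satisfy $\approx_{\eps,\delta/2}$.

Couple the real and modified executions on $y$ so that they share the first $\sigma$ symbols and all Laplace variables. If $\sigma=\infty$, the views agree. Otherwise let $t$ be the round containing the $\sigma$th symbol. The two executions agree on all earlier answers and tests.

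One of $d_\sigma(x),d_\sigma(x')$ equals $h+1$, so $d_\sigma(y)\ge h$ by Lemma~\ref{lem:live}. By monotonicity, the value tested in round $t$ is at least $h$ in both executions. Unless $\nu_t-\xi<-h/2$, both therefore halt without releasing the $t$th answer, and the views agree. The round $t$ is independent of the Laplace variables, so by \eqref{eq:tail} the views differ with probability at most $\delta/8$.

The real views thus satisfy $\approx_{\eps,\delta'}$ with $\delta'=\delta/2+(1+e^\eps)\delta/8\le\delta$.
\end{proof}

\subsection{Completeness}

\begin{proof}[Proof of Theorem~\ref{thm:local}, total variation bound]
Fix a deterministic analyst and a dataset $v$. Let $E^+$ be the event that $L_s(x)>e^{2\tau}L_s(v)$ for some $s$. Decomposing $E^+$ according to the shortest such prefix gives $\tilde P_v(E^+)\le e^{-2\tau}\tilde P_x(E^+)$. Hence
\[
H_\tau(\tilde P_x\|\tilde P_v)\ge(1-e^{-\tau})\tilde P_x(E^+).
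\]
Let $E^-$ be the same event with $x$ and $v$ exchanged. Then
\[
H_\tau(\tilde P_v\|\tilde P_x)\ge(1-e^{-\tau})\tilde P_v(E^-)\ge(1-e^{-\tau})\tilde P_x(E^-).
\]
Since $1-e^{-\tau}\ge\tau/2$, Lemma~\ref{lem:noisy} gives $\tilde P_x(E^+\cup E^-)\le(2/\tau)(\Delta_\tau(P_x,P_v)+5\zeta)$.

If neither event occurs for any $v=x_{-S}$ with $|S|\le r$, then $\emptyset$ stays live throughout. While $\emptyset$ is live, \eqref{eq:mixture} is exactly the conditional law of the next symbol under $\tilde P_x$, and the tested value is $0$. By \eqref{eq:tail}, the probability that any of $T$ such tests fires is at most $T\delta/8$. Decoding contributes a further $\zeta$ by Lemma~\ref{lem:noisy}. There are at most $(n+1)^r$ sets $S$, so the distance is at most
\[
\frac{T\delta}8+\zeta+\frac{10\zeta(n+1)^r}\tau+\frac2\tau\sum_{|S|\le r}\Delta_\tau(P_x,P_{x_{-S}}).
\]
The first three terms add up to at most $T\delta/8+\delta/20+\delta/2\le T\delta$.
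\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $F=\Filt[\Con]$. For an $(\eps_*,\delta_*)$-private analyst and $|S|\le r$, Lemma~\ref{lem:group} gives $\Delta_\tau(P_x,P_{x_{-S}})\le2re^\tau\delta_*\le3r\delta_*$. The bound of Theorem~\ref{thm:local} is then at most $T\delta+6(n+1)^r\delta_*/\eps_*=(T+1)\delta$.
\end{proof}

\section{Lower Bounds for Complete Filters}

If $\cU$ is infinite, the random records below are drawn from a sufficiently large finite subset of it.

\begin{proof}[Proof of Proposition~\ref{prop:faithful}]
The analyst picks a uniformly random nonblank record $c$ and asks whether $x_1=c$. Its views on $x$ and $x'$ differ only if $c\in\{x_1,x_1'\}$, so it is $(0,\delta_0)$-private. Fix a dataset with $x_1=\bot$. For some $c$, a complete filter answers ``no'' on it with probability at least $9/10$. By privacy, it also answers ``no'' with positive probability on the neighbor with $x_1=c$, where that answer is impossible.
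\end{proof}

For the rest of this section, assume the hypotheses of Theorem~\ref{thm:lower}. They give $j\ge2$, $\eps j\ge1$ and $\delta e^{\eps j}/\eps\le\delta^{3/4}/\eps\le10^{-3}$. Suppose that $u$ and $w$ differ in at most $j$ coordinates. By Lemma~\ref{lem:group}, for any fixed queries and any event $E$,
\begin{equation}\label{eq:group}
\Pr[F(u)\in E]\le e^{\eps j}\Pr[F(w)\in E]+10^{-3}.
\end{equation}

Both constructions use a uniformly random dataset $w\in(\cU\setminus\{\bot\})^n$. Their mechanisms depend on the input $v$ only through the set $Z(v)=\{i:v_i\ne w_i\}$. For neighbors $v,v'$, the sets $Z(v)$ and $Z(v')$ differ in at most one element.

Given $u=w_{-S}$ with $|S|\le j$, the records $w_i$ for $i\in S$ are still uniform. Our analysts have $u$ built in and draw these records with their own coins. For any fixed neighbors $v,v'$, a union bound over these coins gives
\begin{equation}\label{eq:hide}
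\Pr\big[S\not\subseteq Z(v)\cap Z(v')\big]\le\frac{j+1}{|\cU|-1}.
\end{equation}
So privacy only has to be checked on sets $Z$ that contain $S$.

\subsection{The Additive Parameter}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Let $N=\lceil2e^{\eps j}\rceil\le3e^j$. Let $S_1,\dots,S_N$ be uniform $j$-subsets of $[n]$, independent of one another and of $w$. Put
\[
g(k)=\big(1+\exp(n^{-1/4}(k-\sqrt n/2))\big)^{-1}.
\]
Consider the following mechanism. If $Z(v)$ contains some $S_i$, it outputs the least such $i$ with probability $g(|Z(v)|)$. In all other cases it outputs \texttt{none}. The analyst $\cA_{i,u}$ draws $(w,S_1,\dots,S_N)$ conditioned on $w_{-S_i}=u$ and submits this mechanism.

\emph{The analyst is private.} Fix neighbors $v,v'$, and suppose that $S_i\subseteq Z(v)\cap Z(v')$. If both sets have size at least $\sqrt n$, then both inputs yield \texttt{none} except with probability $e^{-n^{1/4}/2}$.

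Otherwise their union has size at most $2\sqrt n$, so it contains some $S_l$ with $l\ne i$ with probability at most $N(2/\sqrt n)^j$. When it contains none, the only possible outputs are $i$ and \texttt{none}. Their probabilities under $v$ and $v'$ are within a factor $\exp(n^{-1/4})$, because $\ln g$ and $\ln(1-g)$ are $n^{-1/4}$-Lipschitz. For large $n$,
\[
\frac{j+1}{n^j-1}+e^{-n^{1/4}/2}+N\Big(\frac2{\sqrt n}\Big)^j\le n^{-j/3}.
\]
With \eqref{eq:hide}, this shows that $\cA_{i,u}$ is $(n^{-1/4},n^{-j/3})$-private.

\emph{The filter cannot admit all of these analysts.} Suppose that $\delta_0\ge n^{-j/3}$. We have $Z(w_{-S_i})=S_i$, so for large $n$ the mechanism outputs $i$ on $w_{-S_i}$ with probability at least $0.95$. Apply completeness to $\cA_{i,u}$ on the dataset $u$, and average over $u$. This gives $\Pr[F(w_{-S_i})=i]\ge0.85$ under the unconditioned law of $(w,S_1,\dots,S_N)$, which is the same for every $i$. By \eqref{eq:group}, $\Pr[F(w)=i]>e^{-\eps j}/2\ge1/N$ for all $i\in[N]$. This is impossible.
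\end{proof}

\subsection{The Multiplicative Parameter}

The next analyst picks a hidden sign vector $b$ and discloses one sign per round. The true answer in round $t$ is biased towards $b_t$, which has not yet been disclosed. On the nearby dataset $w$, the filter cannot imitate this bias. The main work is to make the analyst private with a parameter that does not grow with the number of rounds.

Let $D=\lfloor(j/16)\log_2n\rfloor$ and $\kappa=8(D+1)$.

\begin{lemma}\label{lem:expander}
For large $n$ there are sets $S_b\subseteq[n]$ of size at most $j$, indexed by $b\in\{\pm1\}^D$, with the following property. For every family $\cL$ of at most $\kappa+1$ indices, the union $S_\cL=\bigcup_{b\in\cL}S_b$ has size at least $\frac34j|\cL|$.
\end{lemma}

\begin{proof}
Form each $S_b$ from $j$ independent uniform draws from $[n]$. For $k\le\kappa+1$ and large $n$ we have $jk\le\sqrt n$. Among the $jk$ draws of $k$ given sets, each draw repeats an earlier one with conditional probability at most $n^{-1/2}$. So more than a quarter are repeats with probability at most $2^{jk}n^{-jk/8}$. There are at most $2^{Dk}\le n^{jk/16}$ families of size $k$, and $\sum_{k\ge1}(2n^{-1/16})^{jk}<1$ for large $n$.
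\end{proof}

Fix such sets. For $B\subseteq\{\pm1\}^D$ and $Z\subseteq[n]$, define
\[
\phi(B,Z)=\max\big\{\tfrac j2|\cL|-|S_\cL\setminus Z|\;:\;\cL\subseteq B,\ |\cL|\le\kappa\big\}.
\]
This function is nonnegative and nondecreasing in $B$.

\begin{lemma}\label{lem:phi}
Let $Z\subseteq Z'$, with $|Z'\setminus Z|\le1$ and $|Z'|\le(D+1)j$.
\begin{enumerate}
\item If $b\notin B$, then $\phi(B,S_b)=0$.
\item If $b\notin B$ and $S_b\subseteq Z$, then $\phi(B\cup\{b\},Z)\ge\phi(B,Z)+j/2$.
\item The difference $\phi(B,Z')-\phi(B,Z)$ lies in $[0,1]$ and is nondecreasing in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\cL$ is nonempty and omits $b$, then Lemma~\ref{lem:expander} gives $|S_\cL\setminus S_b|\ge\frac34j(|\cL|+1)-j\ge\frac j2|\cL|$. This proves part 1.

The same lemma shows that the objective for $Z$ or $Z'$ is at most $(D+1)j-\frac j4|\cL|$. So every maximizer has size at most $\kappa/2$. For part 2, add $b$ to a maximizer for $(B,Z)$.

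In part 3, passing from $Z$ to $Z'$ raises the objective of each $\cL$ by $0$ or $1$, which gives the range. For monotonicity, let $B\subseteq B'$. Let $\cL_1$ be a maximizer for $(B',Z)$ and $\cL_2$ a maximizer for $(B,Z')$. Then $\cL_1\cup\cL_2$ is feasible for $B'$, and $\cL_1\cap\cL_2$ is feasible for $B$. Counting elements outside $Z'$ and in $Z'\setminus Z$ separately shows that
\[
|S_{\cL_1\cup\cL_2}\setminus Z'|+|S_{\cL_1\cap\cL_2}\setminus Z|\le|S_{\cL_1}\setminus Z|+|S_{\cL_2}\setminus Z'| .
\]
Hence $\phi(B',Z')+\phi(B,Z)\ge\phi(B',Z)+\phi(B,Z')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
Put $\mu=\sqrt{24\eps j/D}$, which is at most $1/2$ for large $n$. Put $\theta=2\operatorname{artanh}\mu\le3\mu$.

\emph{The queries.} Fix $b\in\{\pm1\}^D$. Let $B_t$ be the set of indices that do not begin with $(b_1,\dots,b_t)$. Let $C_t^\pm$ be the set of indices that begin with $(b_1,\dots,b_{t-1},\pm1)$. Define
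\begin{align*}
\psi_t^\pm(Z)&=\min\big\{j/2,\ \phi(B_{t-1}\cup C_t^\pm,Z)-\phi(B_{t-1},Z)\big\},\\
\chi(Z)&=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{|Z|-j}{Dj}\Big\}\Big\},\\
f_t(Z)&=\chi(Z)\big(\psi_t^+(Z)-\psi_t^-(Z)\big).
\end{align*}
For $t\le D$, the $t$th query is the mechanism that outputs $a_t\in\{\pm1\}$ with probability
\[
\big(1+\exp(-2\theta a_tf_t(Z(v))/j)\big)^{-1}.
\]
Its description depends only on $w$ and $b_1,\dots,b_{t-1}$. The analyst $\cA_{b,u}$ draws $w$ conditioned on $w_{-S_b}=u$ and submits these $D$ queries.

\emph{The analyst is private.} Suppose that $S_b\subseteq Z$ and $|Z|\le(D+1)j$. By part 2 of Lemma~\ref{lem:phi}, $\psi_t^{b_t}(Z)=j/2$. Also $B_{t-1}\cup C_t^{-b_t}=B_t$. Therefore
\begin{equation}\label{eq:ft}
f_t(Z)=b_t\,\chi(Z)\max\big\{0,\ j/2-\phi(B_t,Z)+\phi(B_{t-1},Z)\big\}.
\end{equation}

Now let $Z\supseteq S_b$ be arbitrary, and let $Z'$ be $Z$ with one more element. If $|Z|\ge(D+1)j$, then $f_t(Z)=f_t(Z')=0$. Otherwise \eqref{eq:ft} applies to both sets. By part 3 of Lemma~\ref{lem:phi}, the numbers $g_t=\phi(B_t,Z')-\phi(B_t,Z)$ are nondecreasing and lie in $[0,1]$. The maximum in \eqref{eq:ft} is at most $j/2$ and changes by at most $g_t-g_{t-1}$, while $\chi$ changes by at most $1/(Dj)$. So
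\[
\sum_{t=1}^D|f_t(Z')-f_t(Z)|\le1+D\cdot\frac j2\cdot\frac1{Dj}=\frac32 .
\]
The log-probability of any answer sequence thus changes by at most $3\theta/j\le9\mu/j$. By \eqref{eq:hide}, $\cA_{b,u}$ is $(9\mu/j,\delta_0)$-private.

\emph{The filter cannot admit all of these analysts.} Suppose that $\eps_0\ge9\mu/j$. Draw $b$ uniformly and independently of $w$. Let $E$ be the event that $\sum_ta_tb_t\ge D\mu/2$, where any answer other than $\pm1$ counts as $0$.

By \eqref{eq:ft} and part 1 of Lemma~\ref{lem:phi}, $f_t(S_b)=b_tj/2$. So under $\Con(w_{-S_b})$ the products $a_tb_t$ are independent with mean $\tanh(\theta/2)=\mu$. By Hoeffding's inequality, $E$ fails with probability at most $e^{-D\mu^2/8}=e^{-3\eps j}\le0.05$. Completeness then gives $\Pr[F(w_{-S_b})\in E]\ge0.85$.

On the dataset $w$, the sign $b_t$ is independent of the earlier signs and of the filter's first $t$ answers. The products $a_tb_t$ are therefore martingale differences bounded by $1$, and Azuma's inequality gives $\Pr[F(w)\in E]\le e^{-3\eps j}$. Averaging \eqref{eq:group} over $(b,w)$ yields $0.85\le e^{-2\eps j}+10^{-3}$, which is false.

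Hence $\eps_0<9\mu/j=O(j^{-1}\sqrt{\eps/\ln n})$.
\end{proof}

\section{Applications and Implementation}\label{sec:apps}

We keep the parameters \eqref{eq:params}.

\subsection{Data-Dependent Privacy-Loss Parameters}

A mechanism is $\rho$-zCDP on a pair of datasets if, for every analyst and every $\alpha>1$, the R\'enyi divergences of order $\alpha$ between the two views are at most $\rho\alpha$ in both directions. The views then satisfy $\approx_{\eps',\delta'}$ with $\eps'=\rho+2\sqrt{\rho\ln(1/\delta')}$, for every $\delta'\in(0,1)$ \cite{BS16}. Haney et al.\ \cite{HST23} show that a concurrent composition of adaptively chosen $\rho_i$-zCDP mechanisms is $\rho$-zCDP if $\sum_i\rho_i\le\rho$ always holds.

For an interactive mechanism $\cM$, let $\rho_x(\cM)$ be the least $\rho$ such that $\cM$ is $\rho$-zCDP on every pair $\{x,x_{-S}\}$ with $|S|\le r$. This number can be small even when $\cM$ has no worst-case guarantee. It is itself sensitive, so it cannot simply be passed to a continuation rule.

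\begin{corollary}
Let $\rho_*=\tau^2/(9\ln(1/\delta_*))$. Suppose that $\cA$ makes at most $T$ queries, and that with probability at least $1-\beta$ the mechanisms it launches on $\Con(x)$ satisfy $\sum_i\rho_x(\cM_i)\le\rho_*$. Then the $(\eps,\delta)$-DP filter $\Filt[\Con]$ changes its view on $x$ by at most $(T+1)\delta+\beta$ in total variation.
\end{corollary}

\begin{proof}
Let $\cA'$ have $x$ built in, follow $\cA$, and stop just before the sum would exceed $\rho_*$. Apply the theorem of \cite{HST23} to the pair $\{x,x_{-S}\}$. The two views of $\cA'$ satisfy $\approx_{\tau,\delta_*}$, so $\Delta_\tau\le2\delta_*$. By Theorem~\ref{thm:local}, the filtered and unfiltered views of $\cA'$ can be coupled to agree except with probability $(T+1)\delta$. When they agree and $\cA'$ has not stopped early, the views of $\cA$ agree as well.
\end{proof}

\subsection{User-Level Privacy for Interactive Mechanisms}

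Suppose that each nonblank record consists of the $m$ items of one user. Group privacy gives a user-level guarantee from an item-level parameter of order $\eps/m$. For noninteractive algorithms on i.i.d.\ items, Ghazi et al.\ \cite{GKK23} reduce the factor $m$ to about $\sqrt m$. We combine their estimate with our filter.

\begin{lemma}[{\cite[Lemma 14]{GKK23}}]\label{lem:resample}
Let $K$ be an $(\eps_1,\delta_1)$-DP algorithm on $k$ items with a finite output space. Assume that $\eps_1$, $\delta_1$ and $\eps_1\sqrt{k\ln(1/\delta_1)}$ are positive and below an absolute constant. Then for some $\eps'=O(\eps_1\sqrt{k\ln(1/\delta_1)})$, every distribution $\mathcal D$, and independent $y,y'\sim\mathcal D^k$, we have $\mathbb E\,H_{\eps'}(K(y)\|K(y'))=O(k\delta_1)$.
\end{lemma}

\begin{corollary}
There is an absolute constant $c>0$ such that the following holds. Let $n>r$, and put
\[
\delta_1=\frac{c\,\tau\delta}{rm(n+1)^r},\qquad\eps_1=\frac{c\,\tau}{\sqrt{rm\ln(1/\delta_1)}} .
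\]
Let $\cM$ be an interactive mechanism on $(n-r)m$ items that is $(\eps_1,\delta_1)$-DP at the item level. Then there is an interactive mechanism $\cM'$ on $n$ users that is $(\eps,\delta)$-DP at the user level on all datasets. If the items are i.i.d.\ from any distribution, then every fixed $T$-query analyst has views of $\cM$ and $\cM'$ that are within total variation $(T+1)\delta$.
\end{corollary}

\begin{proof}
Let $\cC$ run $\cM$ on the items of the first $n-r$ users. It replaces any blank users among them, in place, by distinct nonblank users from the last $r$. If there are too few of these, it uses default items. Take $\cM'=\Filt[\cC]$, which is $(\eps,\delta)$-DP by Theorem~\ref{thm:local}.

Fix the analyst's coins and a set $S$ with $|S|\le r$. The inputs that $\cC(x)$ and $\cC(x_{-S})$ give to $\cM$ agree outside a fixed set of at most $rm$ positions. In those positions they hold independent samples. Condition on the common items and apply Lemma~\ref{lem:resample} in both directions. For small enough $c$, this gives
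\[
\mathbb E_x\,\Delta_\tau(P_x,P_{x_{-S}})=O(rm\delta_1)\le\frac{\tau\delta}{2(n+1)^r}.
\]
Now average the bound of Theorem~\ref{thm:local} over $x$.
\end{proof}

Here $1/\eps_1=\sqrt m\cdot\mathrm{poly}(1/\eps,\log(nm/\delta))$. The proof relies on the filter judging the interaction that actually takes place. One cannot in general demand stability against all analysts at once, because an analyst who knew $x$ could aim its queries at one user's $m$ items.

\subsection{Implementation Cost and Open Questions}

The filter needs the conditional probabilities $p_v$, and it needs them only for the datasets $v=x_{-S}$ with $|S|\le r$. It never enumerates $\cU$. Given these probabilities, the $i$th answer bit takes $k_i=O(\tau^{-2}\log(i/\zeta))$ symbols, and each symbol takes $n^{O(r)}$ arithmetic operations. This is quasi-polynomial for constant $\eps$ and $\delta=1/\mathrm{poly}(n)$. It is not practical, and the probabilities may themselves be hard to compute.

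We leave three questions open.
\begin{itemize}
\item Where does the optimal $\eps_0$ lie within the factor $O(r)$ between Theorems~\ref{thm:main} and~\ref{thm:lower}?
\item Must the completeness error grow with the number of queries?
\item Which useful classes of mechanisms have a complete filter that runs in polynomial time?
\end{itemize}

\end{document}
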